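# The Price of Large Step-Sizes in Implicit Q-Learning and SARSA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Laber proposed implicit Q-learning and SARSA as a way to control a Markov decision process without calibrating the step-size. We determine how much reward a constant step-size $\beta$ can cost. Let $\alpha=\beta/(1+\beta)$, let $H=1/(1-\gamma)$, and scale returns to $[0,1]$. With one-hot features and $\epsilon$-greedy actions, the worst-case long-run loss per episode of either algorithm is, up to universal constants,
$$\min\Big\{1,\ H\epsilon+\sqrt{\alpha H\log(|\mathcal A|/\epsilon)}\Big\}.$$
The upper bound needs no ergodicity assumption and does not depend on the number of states. For Q-learning we also find the sharp order for every $\epsilon$-softmax policy, and we show that every exploring rule that maps current action values to action probabilities loses $\Omega(\min\{1,\sqrt{\alpha H}\})$. Deterministic environments separate the two algorithms. As $\epsilon\to0$, the loss of Q-learning vanishes for every $\beta$, while the worst-case loss of SARSA remains of order $\min\{1,\alpha H\}$.

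## 1 Introduction

Q-learning [1] and SARSA [2] are commonly run with a constant step-size and with a policy computed from the current estimates. Building on implicit stochastic approximation [3, 4], Kim and Laber [5] replace the step-size $\beta$ by $\beta/(1+\beta\|\phi\|_2^2)$, where $\phi$ is the current feature vector. They prove parameter error bounds that allow arbitrarily large $\beta$ in favorable cases. In their experiments with $\epsilon$-greedy and $\epsilon$-softmax policies, cumulative reward stays high at step-sizes where the standard methods fail.

Their theorems do not cover this experimental finding. They concern a fixed behavioral policy for Q-learning and a policy with a small Lipschitz constant for SARSA, and they do not bound reward. We ask how far insensitivity to the step-size extends to the reward that the algorithms collect.

We answer this question for one-hot features. The iterates are then bounded for every $\beta$, so numerical stability plays no role. The obstacle is that an underestimated action is seldom tried, so its estimate is seldom corrected. Bootstrapping can copy one such error into $H$ consecutive decisions, all of which must be overridden in a single pass to reach its source. We show that this mechanism determines the worst case.

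### 1.1 Related Works

**Error Bounds.** Constant step-size Q-learning is well understood when sampling does not depend on the estimates [6, 7]. For SARSA with a small Lipschitz constant, see [8]. The closest result for adaptive sampling is due to Nanda and Chen [9], who study constant step-size Q-learning with $\epsilon$-softmax policies. Their mean-square bound has a steady-state term proportional to $\alpha(|\mathcal A|/\epsilon)^{3r_b+1}$, where $r_b$ is a number of steps within which all states can reach one another. It requires a positive temperature, and they leave $\epsilon$-greedy policies open. Singh et al. [10] obtain sublinear regret with decaying step-sizes and exploration, under irreducibility assumptions.

**The Hot Stove Effect.** The bias of adaptive learners against noisy alternatives is known as the hot stove effect [11–13]. Haupt and Narayanan [14] prove risk aversion for $\epsilon$-greedy bandit algorithms. Larchenko et al. [15] observe in simulations that large step-sizes keep Q-learning and SARSA out of noisy regions. We know of no earlier matching bounds on the size of this effect in Markov decision processes.

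**Techniques.** Our regret decomposition follows the analysis of optimistic Q-learning [16], and our comparison function is an exponential certainty equivalent, as in [17]. The hard instances are combination locks [18], modified so that learning closes them even when it starts at the optimal action values. Counting exploratory moves as $\epsilon\to0$ comes from the theory of stochastic stability [19].

### 1.2 Contributions

- **A reward guarantee without mixing assumptions.** We prove a finite-time bound whose steady-state part is logarithmic in the exploration probability and independent of the state space (Theorem 4.1).
- **Matching lower bounds.** The steady-state order is sharp for $\epsilon$-greedy SARSA and for Q-learning with every $\epsilon$-softmax policy (Theorem 4.2).
- **A limit for all policy improvement operators.** No operator removes the need to calibrate $\beta$. For Q-learning, tuned softmax has the optimal order among order-preserving operators (Theorem 4.4).
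- **A separation in deterministic environments.** There Q-learning needs no step-size calibration in the long run, but SARSA does (Theorem 4.6).

## 2 Background

**Markov Decision Processes.** An MDP $(\mathcal S,\mathcal A,\mathsf P,r,\gamma)$ has finite state and action spaces, with $|\mathcal A|\ge2$, and a start state $s_0$. We take $\gamma\in[1/2,1)$ and write $H=1/(1-\gamma)$. Rewards are scaled so that $r(s,a)\in[0,1-\gamma]$. The optimal values $V^\star$ and $Q^\star$ then lie in $[0,1]$.

**Policy Improvement Operators.** An *operator* is a Borel map from action values $q\in[0,1]^{\mathcal A}$ to distributions $\mathcal I(\cdot\mid q)$ on $\mathcal A$, with $\inf_{a,q}\mathcal I(a\mid q)>0$. It is *order-preserving* if $q_a>q_b$ implies $\mathcal I(a\mid q)\ge\mathcal I(b\mid q)$. Its *defect* at $q$ is
$$\zeta(q)=\max_a q_a-\sum_a\mathcal I(a\mid q)q_a .$$
The $\epsilon$-softmax operator is
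$$\mathcal I(a\mid q)=\frac{\epsilon}{|\mathcal A|}+(1-\epsilon)\frac{e^{q_a/\iota}}{\sum_b e^{q_b/\iota}},$$
where $\epsilon\in[0,1]$ and $\iota\ge0$ are not both zero. The case $\iota=0$ means $\epsilon$-greedy with uniform tie-breaking. Division by zero gives $+\infty$.

**Implicit Q-learning and SARSA.** At step $t$ the agent takes $A_t$ in $S_t$, receives $R_t=r(S_t,A_t)$, and observes $S_t'\sim\mathsf P(\cdot\mid S_t,A_t)$. With one-hot features, the updates of [5] change one entry of a table:
$$Q_{t+1}(S_t,A_t)=(1-\alpha)Q_t(S_t,A_t)+\alpha(R_t+\gamma B_t),\qquad \alpha=\frac{\beta}{1+\beta}.$$
Write $V_t(s)=\max_aQ_t(s,a)$. Q-learning uses $B_t=V_t(S_t')$. SARSA samples $A_t'\sim\mathcal I(\cdot\mid Q_t(S_t',\cdot))$ and uses $B_t=Q_t(S_t',A_t')$.

Initial entries lie in $[0,1]$, and all later entries stay there. A projection of radius at least $\sqrt{|\mathcal S||\mathcal A|}$ is therefore inactive. Our results also cover the standard algorithms with step-size $\alpha\in(0,1)$.

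## 3 Long-Run Loss of Implicit Procedures

We consider two protocols, both starting from $S_0=s_0$.

- On a *single trajectory*, $S_{t+1}=S_t'$.
- In the *episodic protocol*, an independent coin is tossed after each update. With probability $\gamma$ we set $S_{t+1}=S_t'$, and otherwise the process restarts at $s_0$.

SARSA takes $A_{t+1}=A_t'$ unless there is a restart. Every other action is sampled by applying $\mathcal I$ to the current row of the current table. Define
$$\mathcal L_T=\frac HT\sum_{t<T}\mathbb E\{V^\star(S_t)-Q^\star(S_t,A_t)\},\qquad \mathcal L=\limsup_{T\to\infty}\mathcal L_T .$$

To interpret this loss, put $\widehat S_t=s_0$ in the episodic protocol and $\widehat S_t=S_t'$ on a single trajectory. For every function $f$ determined before the coin toss,
$$\mathbb Ef(S_{t+1})=\gamma\,\mathbb Ef(S_t')+(1-\gamma)\,\mathbb Ef(\widehat S_t).\tag{1}$$
Taking $f=V^\star$ and telescoping gives
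$$\mathcal L_T=\frac1T\sum_{t<T}\mathbb E\{V^\star(\widehat S_t)-HR_t\}+O(H/T).$$
Thus $\mathcal L\in[0,1]$. Episodes have mean length $H$, so in the episodic protocol $\mathcal L$ is the cumulative reward lost per episode. On a single trajectory it is a normalization of the regret of Liu and Su [20].

Fix $\gamma$, $\mathcal A$, $\beta$ and $\mathcal I$. We write $\mathcal L^\star$ for the supremum of $\mathcal L$ over MDPs and initial tables, and $\mathcal L^\star_{\rm det}$ for the supremum over those with deterministic transitions. **The protocol is episodic unless stated otherwise.** The symbols $c,c_0,c_1$ denote positive universal constants.

## 4 Worst-Case Analysis of Implicit Q-learning and SARSA

### 4.1 Matching Upper and Lower Bounds

**Theorem 4.1 (Finite-time bound).** *Suppose that, for some $\bar\zeta\ge0$, $\omega\in(0,1]$ and $\eta>0$, all $q$ and $a$ satisfy*
$$\zeta(q)\le\bar\zeta,\qquad \mathcal I(a\mid q)\ge\omega\exp\{-\eta(\max_b q_b-q_a)/\alpha\}.$$
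*Then for both algorithms, both protocols, every MDP, every initial table and every $T\ge1$,*
$$\mathcal L_T\le\frac{\alpha H\log(e/\omega)}{\eta}+\frac\eta8+H\bar\zeta\Big(1+\frac{e^\eta-1}{\eta}\Big)+7\alpha H+\frac{2H|\mathcal S|}{T}\Big(\frac{e^{\eta/\alpha}}{\eta}+\frac{|\mathcal A|}{\alpha}\Big).$$
*For deterministic transitions, the term $\eta/8$ can be omitted.*

For the $\epsilon$-softmax operator, define
$$\Theta=\min\Big\{1,\ \sqrt{\alpha H\log(|\mathcal A|/\epsilon)},\ \frac\alpha\iota\Big\},\qquad \Gamma=\min\{1,\ H\epsilon+H\iota\log|\mathcal A|+\Theta\}.$$

**Theorem 4.2 (Sharp order of the loss).** *Let $\beta>0$ and let the operator be $\epsilon$-softmax.*

1. *Implicit Q-learning satisfies $c\,\Gamma\le\mathcal L^\star\le16\,\Gamma$.*
2. *Implicit SARSA satisfies $\mathcal L^\star\le16\,\Gamma$. It satisfies $\mathcal L^\star\ge c\,\Gamma$ whenever $H\iota\log|\mathcal A|\le c_1\Theta$, and in particular for every $\epsilon$-greedy policy.*

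**Remark 4.3 (Comparison with earlier bounds).** The criterion in [9] is last-iterate error over all states, which is more demanding than ours. Used as a reward guarantee, that bound calls for a step-size exponentially small in $r_b$. Theorem 4.2 shows that, for long-run reward, the factor $(|\mathcal A|/\epsilon)^{3r_b+1}$ can be replaced by $\log(|\mathcal A|/\epsilon)$, with no dependence on stationary probabilities. For $\epsilon$-greedy policies the logarithm cannot be removed.

### 4.2 Arbitrary Policy Improvement Operators

The operator in the next result may be discontinuous, may treat actions asymmetrically, and may be designed with knowledge of $\beta$ and $\gamma$.

**Theorem 4.4 (Lower bound for every operator).** *For every operator, implicit Q-learning satisfies*
$$\mathcal L^\star\ge c\min\{1,\sqrt{\alpha H}\},$$
*and implicit SARSA satisfies $\mathcal L^\star\ge c\sqrt\alpha$. For every order-preserving operator, implicit Q-learning satisfies*
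$$\mathcal L^\star\ge c\min\{1,\sqrt{\alpha H\log|\mathcal A|}\}.$$
*Softmax with $\epsilon=0$ and $\iota=\sqrt{\alpha/(H\log|\mathcal A|)}$ attains this last order.*

**Remark 4.5 (Step-size conditions).** Suppose Q-learning must lose at most a sufficiently small $\delta$ on every MDP. With the best order-preserving operator, the largest admissible $\beta$ is of order
$$\frac{(1-\gamma)\,\delta^2}{\log|\mathcal A|}.$$
With the best $\epsilon$-greedy operator, the denominator becomes $\log(|\mathcal A|H/\delta)$. One-hot features are a special case of linear features, so these restrictions apply to any reward guarantee for the general linear algorithms. They do not contradict the parameter bounds of [5].

### 4.3 Deterministic Environments

**Theorem 4.6 (Separation of Q-learning and SARSA).** *Let $\beta>0$ and let the operator be $\epsilon$-greedy.*

1. *Implicit Q-learning satisfies $\frac1{25}\min\{1,H\epsilon\}\le\mathcal L^\star_{\rm det}\le\min\{1,H\epsilon\}$.*
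2. *For every integer $2\le m\le H$, implicit SARSA satisfies*
$$\gamma^m\{1-(1+\beta)^{1-m}\}\le\liminf_{\epsilon\to0}\mathcal L^\star_{\rm det}\le\limsup_{\epsilon\to0}\mathcal L^\star_{\rm det}\le\min\{1,8\alpha H\}.$$
*For $m=\lfloor H\rfloor$, the left side is at least $\frac1{24}\min\{1,\alpha H\}$.*

**Remark 4.7 (Comparison with the experiments of [5]).** The four benchmarks in [5] have deterministic transitions in their default versions. Part 1 gives a reason for the robustness of tabular Q-learning on such tasks. Part 2 shows that SARSA has no corresponding guarantee. Take $\gamma=0.99$ and $\beta=2$, both used in [5], and $m=5$. The proof gives one deterministic MDP on which implicit SARSA loses more than $0.93$ for all sufficiently small $\epsilon$. On that MDP, implicit Q-learning loses at most $100\epsilon$.

**Remark 4.8 (Single trajectories).** All upper bounds above hold unchanged on a single trajectory. All lower bounds, except the SARSA statement of Theorem 4.4, hold there after division by a universal multiple of $\log(H/\alpha)$. See Appendix C.4.

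## 5 The Hard Instances

Fix an integer $2\le m\le H$, so that $\gamma^m\ge1/4$. Fix a tolerance $0<h\le1/20$ and levels $1\ge u_1>\dots>u_{m+1}\ge0$ whose gaps $g_k=u_k-u_{k+1}$ satisfy $g_k\ge8h$. Put $\Lambda=\lceil H\log(8/h)\rceil$, so that $8\gamma^\Lambda\le h$.

**Gates and Tails.** A *lock* has gates $1,\dots,m$, and $s_0$ is gate 1. A *tail of rate $u$* is a path of $\Lambda$ states, numbered $\Lambda,\dots,1$. Every action in it pays $(1-\gamma)u$ and moves one state along the path. The last state leads to gate 1.

All actions at gates pay zero. Action 1 is called *advance*, and at gate $k<m$ it leads to gate $k+1$. Every other action at gate $k\le m$ is an *exit*, and leads to the head of a tail of rate $\gamma^{m-k}u_k$. An advance at gate $m$ is called a *draw*. There are two versions.

- **Random lock.** A draw leads to the head of a tail of rate $Z$, where $Z$ is uniform on $\{1/2,1\}$. We require $u_{m+1}\ge1/2$ and put $\bar z=3/4$.
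- **Deterministic lock.** Take tails of rates 1 and 0, and merge their heads into one *cliff* state. There, action 1 acts as in the first tail and all other actions act as in the second. A draw leads to the cliff. We put $\bar z=1$ and, for SARSA, $Z=\mathbf 1\{A_t'=1\}$.

**The Mechanism.** The following is only a guide to the proof. In the random lock we place all levels at distance of order $\theta$ below $\bar z$, so advancing is optimal. A run of unlucky draws lowers the last gate's estimate by this amount with probability $e^{-O(\theta^2/\alpha)}$. The agent then prefers to exit there. The preceding gate has a slightly better exit, so it closes next, and the closure travels back to the start.

Under $\epsilon$-greedy sampling, a new draw now takes about $(|\mathcal A|/\epsilon)^m$ attempts. The closed periods therefore dominate when $\theta^2/\alpha$ is small compared with $m\log(|\mathcal A|/\epsilon)$. Appendix B shows that the gates close before the estimate has time to recover.

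## 6 Conclusion

Implicit updates keep tabular iterates bounded at every step-size, but a uniform reward guarantee still requires calibration. We have found the order of the required step-size and shown that no policy improvement operator avoids the requirement. The exception is Q-learning in deterministic environments.

Some questions remain. For SARSA we do not match the temperature term at high temperatures, or the factor $\sqrt H$ for arbitrary operators. For Q-learning with operators that do not preserve order, a gap of $\sqrt{\log|\mathcal A|}$ remains. The lower bounds concern the long run, which a lock may take exponentially long to reach. The constants $c$ and $c_1$ given by our proof are very small, and the transient term in Theorem 4.1 is not optimized.

## Appendix A. Proof of the Upper Bound

### A.1 Preliminary Lemmas

Let $\widetilde Q_t\in\{Q_{t-1},Q_t\}$ be the table used to sample $A_t$, with $\widetilde Q_0=Q_0$. Given $(S_t,\widetilde Q_t)$, the action has law $\mathcal I(\cdot\mid\widetilde Q_t(S_t,\cdot))$. Consecutive tables differ by at most $\alpha$ in supremum norm.

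**Lemma A.1.** *Let $G_t=V^\star-V_t$. If $\zeta(q)\le\bar\zeta$ for all $q$, then*
$$\mathcal L_T\le\frac1T\sum_{t<T}\mathbb EG_t(\widehat S_t)+H(\bar\zeta+3\alpha)+\frac{2H|\mathcal S||\mathcal A|}{\alpha T}.$$

**Proof.** Let $\delta_t=R_t+\gamma B_t-Q_t(S_t,A_t)$. Step $t$ changes the sum of all table entries by $\alpha\delta_t$. Hence $|\sum_{t<T}\delta_t|\le|\mathcal S||\mathcal A|/\alpha$. Comparing $Q_t$ with $\widetilde Q_t$ gives
$$\mathbb E\{V_t(S_t)-Q_t(S_t,A_t)\}\le\bar\zeta+2\alpha.$$
By the Bellman equation and $B_t\le V_t(S_t')$,
$$\mathbb E\{V^\star(S_t)-Q^\star(S_t,A_t)+\delta_t\}\le\mathbb E\{G_t(S_t)-\gamma G_t(S_t')\}+\bar\zeta+2\alpha .$$
By (1),
$$-\gamma\,\mathbb EG_t(S_t')\le-\mathbb EG_{t+1}(S_{t+1})+\alpha+(1-\gamma)\mathbb EG_t(\widehat S_t).$$
Sum over $t<T$. The telescoping terms contribute at most $2\le|\mathcal S||\mathcal A|/\alpha$. ∎

**Lemma A.2.** *Fix an optimal action $a^\star(s)$ at each state. There is $W:\mathcal S\to[0,1]$ with $W\ge V^\star-\eta/8$ such that, for $S'\sim\mathsf P(\cdot\mid s,a^\star(s))$,*
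$$\mathbb E\exp\big[\eta\{W(s)-r(s,a^\star(s))-\gamma W(S')\}\big]\le1 .$$
*For deterministic transitions one can take $W=V^\star$.*

**Proof.** The deterministic case is the Bellman equation. In general, let
$$\psi(v)=-\eta^{-1}\log(1-v+ve^{-\eta}),\qquad W=\psi\circ V^\star.$$
The function $\psi$ is convex and nonnegative on $[0,1]$. Hoeffding's lemma and Jensen's inequality give $v-\eta/8\le\psi(v)\le v$.

Put $r=r(s,a^\star(s))$ and $v'=\mathbb EV^\star(S')$. Since $V^\star(s)=(1-\gamma)Hr+\gamma v'$ and $Hr\in[0,1]$, convexity gives $W(s)\le r+\gamma\psi(v')$. Since $e^{-\eta\psi}$ is affine,
$$\mathbb Ee^{-\eta\gamma W(S')}\le\{\mathbb Ee^{-\eta W(S')}\}^\gamma=e^{-\eta\gamma\psi(v')}.$$
The two inequalities prove the claim. ∎

### A.2 Proof of Theorem 4.1

Put $\lambda=\eta/\alpha$ and $\sigma=\bar\zeta(e^\eta-1)/\eta$. Define
$$D_t(s)=W(s)-H\sigma-V_t(s),\qquad D_t^\star(s)=W(s)-H\sigma-Q_t(s,a^\star(s)).$$
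Both are at most 1. We use the potential $\Phi_t=\sum_se^{\lambda D_t^\star(s)}$, which changes only when $I_t=\mathbf 1\{A_t=a^\star(S_t)\}$ equals 1.

**Step 1: drift of the potential.** When $I_t=1$,
$$D^\star_{t+1}(S_t)=(1-\alpha)D_t^\star(S_t)+\alpha\gamma D_t(S_t')+\alpha\xi_t,$$
where
$$\xi_t=W(S_t)-R_t-\gamma W(S_t')+\gamma\{V_t(S_t')-B_t\}-\sigma\le2 .$$
Condition on the history through $(S_t,A_t,S_t')$. The variable $V_t(S_t')-B_t$ lies in $[0,1]$ and has mean at most $\bar\zeta$. Its exponential moment of order $\eta\gamma$ is therefore at most $1+(e^\eta-1)\bar\zeta\le e^{\eta\sigma}$. By Lemma A.2, given the history through $(S_t,A_t)$, the mean of $e^{\eta\xi_t}$ is at most 1 on $\{I_t=1\}$.

Convexity gives
$$e^{\lambda D^\star_{t+1}(S_t)}\le e^{\eta\xi_t}\big\{(1-\alpha)e^{\lambda D_t^\star(S_t)}+\alpha e^{\gamma\lambda D_t(S_t')}\big\}.$$
Apply the conditional mean bound to the first term and $\xi_t\le2$ to the second. This yields
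$$\mathbb E(\Phi_{t+1}-\Phi_t)\le-\alpha\,\mathbb E\{I_te^{\lambda D_t^\star(S_t)}\}+\alpha e^{2\eta}\,\mathbb Ee^{\gamma\lambda D_t(S_t')}.\tag{2}$$

**Step 2: exploration.** The hypothesis says that $\mathcal I(a\mid q)e^{-\lambda q_a}\ge\omega e^{-\lambda\max_bq_b}$. For $t\ge1$, replace $Q_t$ by $\widetilde Q_t$, apply this inequality, and then replace $\widetilde Q_t$ by $Q_{t-1}$. Each replacement costs a factor of at most $e^\eta$, so
$$\mathbb E\{I_te^{\lambda D_t^\star(S_t)}\}\ge\omega e^{-2\eta}\,\mathbb Ee^{\lambda D_{t-1}(S_t)}.\tag{3}$$

**Step 3: averaging.** Let $M=T^{-1}\sum_{t<T}\mathbb Ee^{\lambda D_t(S_{t+1})}$. By (1) and Jensen's inequality,
$$\frac1T\sum_{t<T}\mathbb Ee^{\gamma\lambda D_t(S_t')}\le(M/\gamma)^\gamma,\qquad \frac1T\sum_{t<T}\mathbb ED_t(\widehat S_t)\le\frac{\log(HM)}\lambda.\tag{4}$$
Sum (2) over $t=1,\dots,T$. Using (3), (4), $\Phi_1\le|\mathcal S|e^\lambda$ and $\Phi_{T+1}\ge0$, we get
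$$M\le\frac{e^{4\eta}}\omega\Big\{(M/\gamma)^\gamma+\frac{2|\mathcal S|e^\lambda}{\alpha T}\Big\}.$$
If $M\ge1$, divide by $M^\gamma$ and take logarithms. Since $\gamma\log(1/\gamma)\le1-\gamma$,
$$\log M\le H\log(1/\omega)+4\eta H+1+\frac{2H|\mathcal S|e^\lambda}{\alpha T}.$$
This also holds if $M<1$. Because $1+\log H\le H$, (4) now gives
$$\frac1T\sum_{t<T}\mathbb ED_t(\widehat S_t)\le\frac{\alpha H\log(e/\omega)}\eta+4\alpha H+\frac{2H|\mathcal S|e^{\lambda}}{\eta T}.$$
Finally, $G_t\le D_t+H\sigma+\eta/8$, without the last term for deterministic transitions. Lemma A.1 completes the proof. ∎

## Appendix B. Analysis of the Locks

### B.1 Preliminary Lemmas

The random lock is analyzed for both algorithms and any operator. The deterministic lock is analyzed for $\epsilon$-greedy SARSA.

**Scaled entries.** Multiply the entries at gate $k$ by $\gamma^{k-1-m}\in[1,4]$, and let $x_k\in[0,4]$ be the scaled advance entry. The scaled target of an advance at gate $k<m$ is the largest scaled entry at gate $k+1$ for Q-learning, and the sampled one for SARSA. The scaled target of a draw is $B_t$. No state is its own successor under $\mathsf P$, so SARSA also samples each action from an up-to-date row.

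Call a table *settled* if the following hold.

1. Every entry at position $j$ of a tail of rate $u$ is within $2\gamma^j$ of $u$. Each cliff entry counts as part of its own tail.
2. Every scaled exit entry at gate $k$ is within $h$ of $u_k$.
3. In the random lock, $x_k\ge2/5$ for all $k$.

If a table is settled, every target lies in the interval prescribed for its entry. The table therefore stays settled.

Every table also becomes settled almost surely. Indeed, all pairs are visited infinitely often, because action probabilities are bounded below. Induction along a tail shows that the limit superior of the error at position $j$ is at most $\gamma^j$. For a scaled exit entry it is then at most $4\gamma^\Lambda\le h/2$. In the random lock, backward induction over the gates gives $\liminf x_k\ge1/2-h>2/5$.

In a settled random lock, all unscaled gate entries lie in $[1/10,1]$.

**Epochs.** Start counting just after a draw at which the table is settled. We call this a *settled start*. Epoch $n\ge0$ consists of the steps after the $n$th further draw, up to and including the next draw. Each epoch contains an advance at every gate.

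The successive outcomes $Z_1,Z_2,\dots$ are i.i.d. In the deterministic lock this holds because action 1 is the unique greedy action at the cliff, so $\mathbb P(Z_n=0)=\epsilon(1-1/|\mathcal A|)$. We sample these outcomes in advance, independently of the remaining randomness.

Let $\mathbb E_n$ denote expectation given all the outcomes and the history through the update at draw $n$. Under $\mathbb E_n$, later gate actions still follow $\mathcal I$, and restart coins keep their law. From any position, a draw occurs within $\Lambda+2m+1$ steps with probability bounded below. Epoch lengths thus have uniformly geometric tails, which justifies the stopped sums below.

Let $z_0$ be the starting value of $x_m$, and define
$$z_n=(1-\alpha)z_{n-1}+\alpha Z_n,\qquad w_n=(z_n-u_{m+1})_+,\qquad y_k=(x_k-u_{k+1}-2h)_+ .$$
Write $y_k^{(n)}$ for the value of $y_k$ at the start of epoch $n$. The target of draw $n$ is within $h$ of $Z_n$, so $x_m\le z_n+h$ and $y_m\le w_n$ during epoch $n$. Call the epoch *low* if $w_n=0$.

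Call gate $k$ *closed* if $y_k\le g_k/4$. In that case $x_k\le u_k-g_k/2\le u_k-4h$. The unscaled advance entry is then at least $3h/4$ below every exit entry.

**Lemma B.1 (Closure of the gates).** *Suppose that in every settled table the defect at each gate is at most $h/4$, and the probability of advancing at a closed gate is at most $p<1$. Consider the window of epochs $n,\dots,n+J-1$, and let $J_{\rm low}$ be the number of low epochs in it. Let $U_k$ be the $\mathbb E_n$-expectation of the sum of $y_k$ over all advances at gate $k$ in the window, evaluated before each update. Then*
$$U_k\le4\Big(\frac1\alpha\sum_{i=k}^{m-1}y_i^{(n)}+\sum_{j<J}w_{n+j}\Big).\tag{5}$$
*Moreover, the $\mathbb E_n$-expected number of exits at gate 1 in the window is at least*
$$(1-p)\,p^{-m}\Big(J_{\rm low}-4\sum_{k<m}p^{m-k}\frac{U_k}{g_k}\Big).\tag{6}$$

**Proof.** Consider an advance at gate $k<m$. Let $X$ be its scaled target and let $\pi$ be the current probability of advancing at gate $k+1$. By convexity, the new value of $y_k$ is at most
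$$(1-\alpha)y_k+\alpha(X-u_{k+1}-2h)_+.$$
We claim that $(X-u_{k+1}-2h)_+$ has conditional mean at most $\pi y_{k+1}$.

For SARSA, this quantity is zero if an exit is sampled, and at most $y_{k+1}$ otherwise. For Q-learning, the scaled defect is at most $h$, so
$$X\le h+\pi x_{k+1}+(1-\pi)(u_{k+1}+h).$$
Hence $X-u_{k+1}-2h\le\pi(x_{k+1}-u_{k+1}-h)\le\pi y_{k+1}$. This proves the claim.

The next step belongs to the same epoch. With probability at least $\gamma\pi$, it is an advance at gate $k+1$, with $y_{k+1}$ unchanged. Summing the changes in $y_k$ over the window gives
$$0\le y_k^{(n)}-\alpha U_k+\alpha U_{k+1}/\gamma.$$
Each epoch has exactly one draw, so $U_m\le\sum_{j<J}w_{n+j}$. Iterating and using $\gamma^{-m}\le4$ proves (5).

Let $C_k$ be the expected number of visits to gate $k$ while it is closed. The draw in a low epoch is made at a closed gate, so $J_{\rm low}\le pC_m$. The expected number of advances at gate $k$ while it is not closed is at most $4U_k/g_k$. Every visit to gate $k+1$ follows an advance at gate $k$, so
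$$C_{k+1}\le4U_k/g_k+pC_k.$$
Iterating gives $J_{\rm low}\le4\sum_{k<m}p^{m-k}U_k/g_k+p^mC_1$. The expected number of exits at gate 1 is at least $(1-p)C_1$, which proves (6). ∎

**Lemma B.2 (From exits to loss).** *Assume $\Delta=\bar z-u_1-2h>0$. Suppose there are $N$ and $\rho>0$ such that, from every settled start, the first $N$ epochs contain at least $\rho N$ exits at gate 1 in expectation. Then, from every initial table,*
$$\liminf_{T\to\infty}\mathcal L_T\ge\frac H{H'}\cdot\frac{\gamma^m\Delta}{1+4/\rho},$$
*where $H'=H$ in the episodic protocol and $H'=m+\Lambda$ on a single trajectory.*

**Proof.** Let $v_k$, $e_k$ and $n_k$ be the expected numbers of visits, exits and advances at gate $k$ before time $T$.

After the table settles, group the epochs into blocks of $N$. The exit counts at gate 1 in these blocks have conditional means at least $\rho N$ and uniformly bounded second moments. By the martingale strong law, the ratio of exits at gate 1 to draws has limit inferior at least $\rho$ almost surely. Both counts are at most $T$, so bounded convergence gives $n_m\le e_1/\rho+o(T)$.

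We have $v_k=e_k+n_k$ and $v_{k+1}\ge\gamma(n_k-1)$. Therefore
$$v_1\le\sum_k\gamma^{1-k}e_k+4n_m+O(1)\le(1+4/\rho)\sum_k\gamma^{1-k}e_k+o(T).$$
Also $v_1\ge T/H'$. In the episodic protocol this follows from the restarts. On a single trajectory, the return time to gate 1 is at most $m+\Lambda$.

At every gate, the scaled optimal value of advancing is at least $\bar z-h$, and that of an exit is at most $u_1+h$. An exit at gate $k$ thus has $V^\star-Q^\star\ge\gamma^{m+1-k}\Delta$. Hence
$$\mathcal L_T\ge\frac HT\gamma^m\Delta\sum_k\gamma^{1-k}e_k,$$
and the claim follows. ∎

### B.2 The Random Lock

For $d>0$, define
$$\chi(d)=\sup\{\mathcal I(a\mid q):\ q_a\le q_b-d\text{ for all }b\ne a\},\qquad \zeta^\circ=\sup_{q\in[1/10,1]^{\mathcal A}}\zeta(q).$$

**Proposition B.3.** *There is a universal $c_0>0$ with the following property. Let $2\le m\le H$ be an integer, let $\theta_0\in(0,1]$, and suppose that*
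$$\zeta^\circ\le c_0\theta_0/m\tag{7}$$
*and*
$$\chi\Big(\frac{\theta_0}{1000m}\Big)\le3\exp\Big(-\frac{8\theta_0^2}{\alpha m}\Big).\tag{8}$$
*Then there is a random lock, with $O(H^2\log(H/\alpha))$ states, on which both algorithms have $\mathcal L\ge\theta_0/400$ from every initial table.*

**Proof. Step 1: parameters.** Put $\theta=\max\{\theta_0,\min(1,40\sqrt\alpha)\}$. Then
$$\sqrt\alpha\le\theta,\qquad \sqrt{\alpha(1-\theta^2)}\le\theta/40.\tag{9}$$
Choose
$$h=\frac\theta{640m},\qquad u_{m+1}=\frac34-\frac\theta{20},\qquad g_k=\frac\theta{80}\Big(\frac1m+2^{k-m-1}\Big),\qquad p=10^{-6}e^{-4\theta^2/(\alpha m)}.$$
Then $g_k\ge8h$ and $u_1\le3/4-\theta/40$. The lock has $m+(m+2)\Lambda=O(H^2\log(H/\alpha))$ states.

We check the hypotheses of Lemma B.1. For small $c_0$, (7) bounds the defect at each gate by $h/4$. At a closed gate, the advance entry is at least $d=\theta/(1000m)$ below all the others. Its probability is therefore at most both $\chi(d)$ and $\zeta^\circ/d\le1000c_0$.

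If $\theta=\theta_0$, then by (8) the geometric mean of these two bounds is at most $\sqrt{3000c_0}\,e^{-4\theta^2/(\alpha m)}$. If $\theta>\theta_0$, then $\theta^2\le1600\alpha$, so $p$ is bounded below by a universal constant. In either case, a sufficiently small universal $c_0$ makes the probability at most $p$.

**Step 2: many epochs start from moderate estimates.** Fix a settled start. The variable $z_n-3/4$ is the sum of a symmetric variable of variance at most $\alpha/16$ and a constant of size at most $4(1-\alpha)^n$. By (9),
$$\mathbb Ew_n\le0.3\,\theta+4(1-\alpha)^n.$$
Moreover, $\mathbb P(z_n\le3/4+\theta/8)\ge1/2$ once $4(1-\alpha)^n\le\theta/8$.

The first advance at gate $k$ in epoch $n$ is made with $y_k=y_k^{(n)}$. Applying (5) to the first $N$ epochs gives
$$\sum_{n<N}\mathbb Ey_k^{(n)}\le1.2\,\theta N+32m/\alpha .$$
The same bound holds for $Y_n=\sum_{i=1}^{m-1}2^{-i}y_{m-i}^{(n)}$. Define
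$$\mathcal E_n=\{z_n\le3/4+\theta/8,\ Y_n\le8\theta\}.$$
Markov's inequality gives $\sum_{n<N}\mathbb P(\mathcal E_n)\ge0.35N-O(1)$, uniformly over settled starts. For large $N$, this is at least $N/4$.

**Step 3: an unlucky run.** Let $K=\lceil1/\alpha\rceil\le2/\alpha$, and set
$$\nu_j=\sum_{i=1}^j\alpha(1-\alpha)^{j-i}\Big(Z_{n+i}-\frac34+\frac\theta4\Big),\qquad \mathcal F_n=\Big\{\sum_{j<2K}|\nu_j|\le\frac{K\theta}{40}\Big\}.$$
The event $\mathcal F_n$ depends only on later outcomes, so it is independent of $\mathcal E_n$.

Under a second law $\widetilde{\mathbb P}$, let $Z_{n+1},\dots,Z_{n+2K}$ be independent and equal $1/2$ with probability $(1+\theta)/2$. Each $\nu_j$ is then centered, with variance at most $\alpha(1-\theta^2)/16$. By (9), $\widetilde{\mathbb E}|\nu_j|\le\theta/160$, so $\widetilde{\mathbb P}(\mathcal F_n)\ge1/2$.

The likelihood ratio has second moment $(1+\theta^2)^{2K}$ under $\mathbb P$. By the Cauchy–Schwarz inequality,
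$$\mathbb P(\mathcal F_n)\ge\tfrac14(1+\theta^2)^{-2K}\ge\tfrac14e^{-4\theta^2/\alpha}.$$

**Step 4: the run closes the lock.** On $\mathcal E_n\cap\mathcal F_n$,
$$z_{n+j}-\frac34\le\frac{3\theta}8(1-\alpha)^j-\frac\theta4+\nu_j .$$
It follows that $w_{n+j}\le\theta/8+\theta/20+|\nu_j|$, and hence $\sum_{j<2K}w_{n+j}\le K\theta$.

For $j\ge K$, the right side of the display is at most $-\theta/10+\nu_j$. Epoch $n+j$ is then low unless $\nu_j>\theta/20$, which happens for at most $K/2$ indices. Thus $J_{\rm low}\ge K/2$ in the window of $J=2K$ epochs.

By (5), $U_{m-j}\le4K(2^jY_n+\theta)\le36K\theta\,2^j$. Also $g_{m-j}\ge2^{-j}\theta/160$. Hence
$$4\sum_{k<m}p^{m-k}\frac{U_k}{g_k}\le23040K\sum_{j\ge1}(4p)^j\le\frac K4 .$$
By (6), the window contains at least $Kp^{-m}/8$ exits at gate 1 in $\mathbb E_n$-expectation.

**Step 5: summation.** Each epoch belongs to at most $2K$ windows. For large $N\ge2K$, the expected number of exits at gate 1 in the first $N+2K$ epochs is therefore at least
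$$\frac1{2K}\cdot\frac N4\cdot\frac{e^{-4\theta^2/\alpha}}4\cdot\frac{Kp^{-m}}8=\frac{10^{6m}N}{256}\ge4(N+2K).$$
Apply Lemma B.2 with $\rho=4$ and $\Delta\ge\theta/40-\theta/640$. It gives $\mathcal L\ge\Delta/8\ge\theta/400$. ∎

## Appendix C. Proofs of the Main Theorems

Proposition B.3 handles operators that are nearly greedy. The next lemma handles the others.

**Lemma C.1.** *Under either protocol, Q-learning satisfies $\mathcal L^\star_{\rm det}\ge\frac1{11}\min\{1,H\zeta^\circ\}$. With an $\epsilon$-softmax operator, both algorithms satisfy $\mathcal L^\star_{\rm det}\ge\frac1{25}\min\{1,H\epsilon\}$.*

**Proof.** Fix $q\in[1/10,1]^{\mathcal A}$ and let $v=\max_aq_a$. Choose integers $k_a\ge0$ with $\gamma^{k_a+1}v<q_a\le\gamma^{k_a}v$. Let action $a$ at $s_0$ pay $q_a-\gamma^{k_a+1}v\in[0,1-\gamma]$ and return to $s_0$ through a path of $k_a$ states. In these states, all actions pay zero and move forward.

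The Bellman equation gives $Q^\star(s_0,\cdot)=q$. Furthermore,
$$k_a\le H\log(v/q_a)\le10H(v-q_a).$$
Let $n$ be the expected number of visits to $s_0$ before time $T$, and let $G=T\mathcal L_T/H$ be the expected total action gap. Counting steps gives $T\le n+10HG$. If each visit has expected gap at least $z>0$, then $G\ge zn$, and so
$$\mathcal L_T\ge\frac{Hz}{1+10Hz}\ge\frac1{11}\min\{1,Hz\}.$$

Q-learning started at $Q^\star$ never changes its table on this MDP. We may therefore take $z=\zeta(q)$ and then the supremum over $q$. For the second claim, take $q=(1,1/10,\dots,1/10)$. Uniform exploration alone gives $z\ge0.45\epsilon$, whatever the table. ∎

### C.1 Proof of Theorem 4.2

**Upper bound.** The defect of softmax is at most $\iota$ times its entropy. We may thus take $\bar\zeta=\epsilon+\iota\log|\mathcal A|$. If $\Theta=1$, use $\mathcal L\le1$. Otherwise apply Theorem 4.1 with $\eta=\Theta<1$, noting that $1+(e^\eta-1)/\eta\le e$.

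- If $\Theta=\sqrt{\alpha H\log(|\mathcal A|/\epsilon)}$, take $\omega=\epsilon/|\mathcal A|$. Since $\log(|\mathcal A|/\epsilon)\ge\log2$, we obtain $\mathcal L\le13\Theta+3H\bar\zeta$.
- If $\Theta=\alpha/\iota$, take $\omega=1/|\mathcal A|$. Both components of the operator satisfy the required inequality. Since $\alpha<\iota$, we obtain $\mathcal L\le13H\iota\log|\mathcal A|+\Theta/8+3H\bar\zeta$.

Together with $\mathcal L\le1$, either bound gives $\mathcal L\le16\Gamma$.

**Lower bound for Q-learning.** Consider $q=(1,1-d,\dots,1-d)$ with $d=\min\{0.9,\iota\log|\mathcal A|\}$. If $\iota>0$, the inferior actions have total probability at least $1/3$. Hence $\zeta^\circ\ge d/3$. The two parts of Lemma C.1 give
$$\mathcal L^\star\ge c\min\{1,H\epsilon+H\iota\log|\mathcal A|\}.$$

It remains to obtain a multiple of $\Theta$. Take $m=\lfloor H\rfloor\ge H/2$ and $\theta_0=\Theta/8000$. Then
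$$\frac{8\theta_0^2}{\alpha m}\le\min\Big\{\log\frac{|\mathcal A|}\epsilon,\ \frac{\theta_0}{1000m\iota}\Big\}.$$
Since $\chi(d)\le\epsilon/|\mathcal A|+e^{-d/\iota}$ for all $d>0$, condition (8) holds. If (7) also holds, apply Proposition B.3. If it fails, then $H\zeta^\circ>c_0\theta_0$ and Lemma C.1 applies.

**Lower bound for SARSA.** Let $c_1=c_0/16000$, with $m$ and $\theta_0$ as above. By hypothesis, the temperature term is at most $c_1\Theta$. Lemma C.1 gives a multiple of $\min\{1,H\epsilon\}$, which suffices if $H\epsilon>c_1\Theta$. Otherwise
$$\zeta^\circ\le\epsilon+\iota\log|\mathcal A|\le2c_1\Theta/H\le c_0\theta_0/m,$$
and Proposition B.3 gives a multiple of $\Theta$. ∎

### C.2 Proof of Theorem 4.4

**Q-learning.** Take $m=\lfloor H\rfloor$. Every operator has $\chi\le1$, so (8) holds with $\theta_0=\min\{1,\sqrt{\alpha m/8}\}$. An order-preserving operator has $\chi\le1/|\mathcal A|$, so (8) holds with $\theta_0=\min\{1,\sqrt{\alpha m\log|\mathcal A|/8}\}$.

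In either case, use Proposition B.3 if (7) holds and Lemma C.1 if it fails. The statement about softmax follows by substituting its temperature into Theorem 4.2.

**SARSA.** Take $m=2$ and $\theta_0=\sqrt\alpha/2$, so that (8) holds. If (7) holds, use Proposition B.3. Otherwise choose $q$ with $\zeta(q)>c_0\theta_0/2$. Let action $a$ at $s_0$ pay $(1-\gamma)q_a$ and lead to an absorbing state in which every action pays that same amount. Started at $Q^\star$, SARSA never changes its table. Since $\mathbb P(S_t=s_0)\ge1/H$, we have $\mathcal L\ge\zeta(q)$. ∎

### C.3 Proof of Theorem 4.6

**Q-learning.** The lower bound is Lemma C.1. For the upper bound, let $\mathcal R$ be the set of states visited infinitely often. By the conditional Borel–Cantelli lemma, almost surely every action at these states is taken infinitely often, and all their successors lie in $\mathcal R$. Let
$$b=\limsup_t\max_{\mathcal R\times\mathcal A}|Q_t-Q^\star|.$$
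Transitions are deterministic, so the targets of these entries have error at most $\gamma b+o(1)$. Thus $b\le\gamma b$, and $b=0$. Eventually every greedy action taken is optimal, and the conditional expected gap is at most $\epsilon$. The reverse Fatou lemma gives $\mathcal L\le H\epsilon$.

**Upper bound for SARSA.** Apply the deterministic case of Theorem 4.1 with $\bar\zeta=\epsilon$, $\omega=\epsilon/|\mathcal A|$ and $\eta=\log(1/\epsilon)$. Letting $T\to\infty$ gives
$$\mathcal L^\star_{\rm det}\le\alpha H\frac{\log(e|\mathcal A|/\epsilon)}{\log(1/\epsilon)}+H\epsilon+\frac H{\log(1/\epsilon)}+7\alpha H .$$
The right side tends to $8\alpha H$ as $\epsilon\to0$.

**Lower bound for SARSA.** Fix $0<h\le\alpha/(20m)$. Use the deterministic lock with $u_{m+1}=(1-\alpha)^{m-1}+h$ and $g_k=8h$. This MDP does not depend on $\epsilon$, and
$$\Delta=1-(1-\alpha)^{m-1}-(8m+3)h\ge\tfrac12\{1-(1-\alpha)^{m-1}\}.\tag{10}$$
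For $\epsilon\le h/4$, Lemma B.1 applies with $p=\epsilon/|\mathcal A|$.

We have $z_n\le1+4(1-\alpha)^n$. Hence there is $n_0\ge m$, independent of the settled start, such that $z_{n-m+1}\le1+h$ for all $n\ge n_0$. Such an epoch $n$ is low whenever $Z_{n-m+2}=\dots=Z_n=0$. This event has probability at least $p^{m-1}$.

Apply Lemma B.1 to a single low epoch. By (5), $U_k\le16m/\alpha$, so the sum in (6) tends to zero with $\epsilon$. For small $\epsilon$, the epoch thus contains at least $p^{-m}/2$ exits at gate 1 in expectation. Lemma B.2 applies with $N=2n_0$ and $\rho=1/(4p)$, giving
$$\mathcal L\ge\frac{\gamma^m\Delta}{1+16p}.$$
Let $\epsilon\to0$ and then $h\to0$. Since $1-\alpha=(1+\beta)^{-1}$, this is the stated bound.

For $m=\lfloor H\rfloor$, we have $m-1\ge H/3$ and $\gamma^m\ge1/4$. The bound is then at least $\frac14(1-e^{-\alpha H/3})\ge\frac1{24}\min\{1,\alpha H\}$. ∎

For Remark 4.7, note that $0.99^5(1-3^{-4})>0.939$, and take $h=10^{-4}$.

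### C.4 Justification of Remark 4.8

Theorem 4.1, Lemmas B.1 and C.1, and the Q-learning argument in Appendix C.3 hold under both protocols. The lock arguments change only through the factor $H/H'=H/(m+\Lambda)$ in Lemma B.2.

In the random lock, $h\ge\sqrt\alpha/(640H)$. In the deterministic lock, take $h=\alpha/(20m)$ and use (10). In both cases $m+\Lambda$ is at most a universal multiple of $H\log(H/\alpha)$. ∎
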